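# A Short Convergence Proof for the Hybrid Gradient Method on Strictly Convex Quadratics

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short proof of the Q-linear convergence theorem for the hybrid gradient method of Oviedo, Dalmau and Herrera. Let $\lambda_1$ and $\lambda_n>0$ be the largest and smallest eigenvalues of the Hessian, and let $\theta\in(0,1]$ be the parameter of the method. Under the original assumption $\lambda_n\ge(1-\theta)/(2\theta)$, one difference of squares shows that each iteration reduces the gradient norm at least as much as a gradient step with step-size $1/\lambda_1$. This yields the convergence factor $1-\lambda_n/\lambda_1$, which never exceeds the original one. The Kantorovich inequality is not needed.

**KEYWORDS**

Hybrid methods, convex quadratic optimization, Q-linear convergence, Richardson iteration.

## 1. Introduction

This work concerns the convergence of an iterative method for the problem

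$$\min_{x\in\mathbb{R}^n} f(x)=\frac12x^\top Ax-x^\top b, \tag{1}$$

where $b\in\mathbb{R}^n$ and $A$ is a real symmetric matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$. We write $x^*=A^{-1}b$ for the solution, $\kappa=\lambda_1/\lambda_n$ for the condition number and $\|\cdot\|$ for the Euclidean norm.

Cauchy's gradient method [1] can be slow when $\kappa$ is large. The hybrid procedures described by Brezinski [2] accelerate such iterations by combining two approximate solutions so as to minimize the residual. Oviedo's delayed weighted gradient method [3], further analyzed by Andreani and Raydan [4], is of this kind. Oviedo, Dalmau and Herrera [5] extended it to the hybrid gradient method (HGM), whose line search weighs the objective against the squared gradient norm through a parameter $\theta\in(0,1]$. A different extension, in which that merit function also determines the combination of the two points, is studied in [6].

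Set $\nu=(1-\theta)/(2\theta)$. The main result on HGM [5, Theorem 4.3] states that, if $\lambda_n\ge\nu$, the gradients at the iterates and at the auxiliary points tend to zero Q-linearly with factor

$$\rho=\sqrt{1-\frac{4\lambda_1\lambda_n}{(\lambda_1+\lambda_n)^2}\,\frac{\nu}{\lambda_1+\nu}}. \tag{2}$$

For $\theta<1$, the only earlier proof we know is the original one. It expresses the residual in terms of the Cauchy and minimal gradient step-sizes and locates the HGM step-size between them. It then bounds their ratio by the Kantorovich inequality and estimates a second auxiliary ratio separately.

Here we replace these steps by a single identity whose terms are nonnegative. Under the same assumption $\lambda_n\ge\nu$, it gives the theorem with the factor $1-1/\kappa\le\rho$. The only outside fact used in the proof is the spectral theorem for symmetric matrices.

Section 2 recalls the fixed-step gradient method and HGM. Section 3 contains the proof. Section 4 illustrates the limits of the result with two examples, and Section 5 concludes.

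## 2. The gradient method and the hybrid gradient method

A gradient step $x\mapsto x-\alpha g$, where $g=\nabla f(x)=Ax-b$, changes the gradient to $(I-\alpha A)g$. The fixed choice $\alpha=1/\lambda_1$, an instance of Richardson's iteration, multiplies the gradient by

$$B=I-A/\lambda_1 .$$

The eigenvalues of $B$ lie in $[0,1-\lambda_n/\lambda_1]$, so

$$\|Bg\|\le q\|g\|,\qquad q:=1-\frac{\lambda_n}{\lambda_1}<1. \tag{3}$$

Comparing an exact line search with a fixed step is a textbook device; see, e.g., [7, Section 9.3.1]. There the comparison is automatic, because the quantity being estimated is the one the line search minimizes. For HGM with $\theta<1$ the two quantities differ, so the comparison has to be proved.

Given $x_k$ with $g_k=\nabla f(x_k)\neq0$, HGM chooses the step-size $\alpha_k$ that minimizes

$$(1-\theta)f(x_k-\alpha g_k)+\theta\,\|g_k-\alpha Ag_k\|^2 .$$

This is a strictly convex quadratic in $\alpha$, with derivative $-2\theta\,g_k^\top(A+\nu I)(g_k-\alpha Ag_k)$. Hence

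$$\alpha_k=\frac{g_k^\top(A+\nu I)g_k}{g_k^\top A(A+\nu I)g_k}, \tag{4}$$

and the gradient $r_k=g_k-\alpha_kAg_k$ at the auxiliary point $\dot x_k=x_k-\alpha_kg_k$ satisfies

$$g_k^\top Ar_k=-\nu\,g_k^\top r_k. \tag{5}$$

Formula (4) is the step-size of [5, equation (12)]. In the terminology of [8], it is an inverse harmonic Rayleigh quotient with target $-\nu$.

The next iterate is the point of smallest gradient norm on the line through $x_{k-1}$ and $\dot x_k$.

---

**Algorithm 1** Hybrid Gradient Method [5, Algorithm 2]

**Require:** $A$, $b$, $x_0$, $\theta\in(0,1]$. Set $x_{-1}=x_0$, $g_{-1}=g_0=Ax_0-b$ and $k=0$.

**while** $g_k\ne0$ **do**

1. Compute $\alpha_k$ by (4), and set $\dot x_k=x_k-\alpha_kg_k$ and $r_k=g_k-\alpha_kAg_k$.
2. Set $\omega_k=g_{k-1}^\top(g_{k-1}-r_k)\,/\,\|g_{k-1}-r_k\|^2$.
3. Set $x_{k+1}=x_{k-1}+\omega_k(\dot x_k-x_{k-1})$ and $g_{k+1}=g_{k-1}+\omega_k(r_k-g_{k-1})$.
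4. Increase $k$ by one.

**end while**

---

A positive stopping tolerance would only truncate the sequences. If the algorithm stops at index $k$, we put $x_j=x^*$ and $g_j=r_j=0$ for all $j\ge k$.

## 3. A new convergence proof

The following lemma compares the gradient step of HGM with the fixed step.

**Lemma 3.1.** *Suppose that $0\le\nu\le\lambda_n$ and $g_k\neq0$. Let $r_k=g_k-\alpha_kAg_k$, with $\alpha_k$ given by (4). Then $\|r_k\|\le\|Bg_k\|$.*

**Proof.** Drop the index $k$ and put $\delta=\alpha-1/\lambda_1$, so that $r=Bg-\delta Ag$. The two symmetric matrices $(A\pm\nu I)B$ are positive semidefinite, since their eigenvalues are $(\lambda_i\pm\nu)(1-\lambda_i/\lambda_1)\ge0$. In particular, (4) gives

$$\delta=\frac{g^\top(A+\nu I)Bg}{g^\top A(A+\nu I)g}\ge0 .$$

Factoring the difference of squares, applying (5) and substituting $r=Bg-\delta Ag$, we get

$$
\begin{aligned}
\|Bg\|^2-\|r\|^2&=\delta\,g^\top A(Bg+r)\\
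&=\delta\,\big(g^\top ABg-\nu\,g^\top r\big)\\
&=\delta\,g^\top(A-\nu I)Bg+\nu\delta^2\,g^\top Ag\;\ge\;0. \qquad\square
\end{aligned}
$$

The convergence theorem now follows, because the hybrid step cannot increase the gradient norm.

**Theorem 3.2.** *Let $\theta\in(0,1]$ and suppose that $\lambda_n\ge\nu=(1-\theta)/(2\theta)$. Then Algorithm 1 is well defined for every $x_0$, and*

$$\|g_{k+1}\|\le q\|g_k\|,\qquad \|r_{k+1}\|\le q\|r_k\|\qquad\text{for all }k\ge0, \tag{6}$$

*where $q=1-\lambda_n/\lambda_1$. Thus $\{\nabla f(x_k)\}$ and $\{r_k\}$ tend to zero Q-linearly, and $x_k\to x^*$. Moreover $q\le\rho$, so (6) also holds with the factor $\rho$ of (2).*

**Proof.** We use induction on $k$ while $g_k\ne0$. Suppose that $\|g_k\|\le\|g_{k-1}\|$, as is the case for $k=0$. By Lemma 3.1 and (3), $\|r_k\|\le q\|g_k\|<\|g_{k-1}\|$. Hence $r_k\neq g_{k-1}$ and $\omega_k$ is defined. Since $\omega_k$ minimizes $\|g_{k-1}+\omega(r_k-g_{k-1})\|$ over $\omega\in\mathbb{R}$, comparison with $\omega=1$ gives

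$$\|g_{k+1}\|\le\|r_k\|\le q\|g_k\|. \tag{7}$$

This continues the induction, and (7) is trivial after termination. It follows that $\|r_{k+1}\|\le q\|g_{k+1}\|\le q\|r_k\|$, which proves (6), and that $x_k-x^*=A^{-1}g_k\to0$.

Finally, $4\lambda_1\lambda_n\le(\lambda_1+\lambda_n)^2$ and $0\le\nu\le\lambda_n$ give $0\le1-\rho^2\le\lambda_n/\lambda_1$. Therefore $q\le\rho^2\le\rho$. $\square$

**Remark 1.** Under the assumption $\lambda_n\ge\nu$, formula (2) gives $1-\rho\le1-\rho^2\le4/\kappa^2$, whereas $1-q=1/\kappa$. By Theorem 3.2, $\lceil\kappa\ln(1/\epsilon)\rceil$ iterations suffice to reach $\|g_k\|\le\epsilon\|g_0\|$ for $\epsilon\in(0,1)$. For large $\kappa$, the iteration bound obtained from $\rho$ is at least of order $\kappa^2\ln(1/\epsilon)$.

**Remark 2.** For $\theta=1$ we have $\nu=0$ and $\rho=1$, so (2) expresses no contraction, while Theorem 3.2 still does. In this case HGM is the method of [3]. The classical bound for the minimal gradient step then gives the factor $(\kappa-1)/(\kappa+1)\le q$, and we claim no improvement on that bound.

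## 4. Numerical examples

The two examples below are computed exactly and play no part in the proof. Both use $n=2$, $x_0=0$ and $b=-g_0$.

### 4.1. The size of the convergence factor

Since $x_{-1}=x_0$, the vector $g_1$ is the shortest one of the form $g_0-tAg_0$, whatever the value of $\theta$. Take $A=\operatorname{diag}(\lambda_1,\lambda_2)$ and $g_0=(\sqrt{\lambda_2},\sqrt{\lambda_1})^\top$. The best $t$ is $g_0^\top Ag_0/\|Ag_0\|^2=2/(\lambda_1+\lambda_2)$, and so

$$\|g_1\|=\Big(1-\frac{2}{\kappa+1}\Big)\|g_0\|.$$

Thus, in a bound valid for every iteration and every starting point, the gap $1-q=1/\kappa$ can be enlarged by at most a factor of two.

### 4.2. The assumption on the smallest eigenvalue

Take $A=\operatorname{diag}(9,1)$ and $\theta=1/55$, so that $\nu=27>\lambda_n$. Starting from $g_0=(5,15)^\top$, Algorithm 1 produces the values in Table 1.

**Table 1.** Two iterations of HGM with $\lambda_n<\nu$.

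| $k$ | $\alpha_k$ | $r_k^\top$ | $\omega_k$ | $g_{k+1}^\top$ |
|---|---|---|---|---|
| 0 | $1/2$ | $(-35/2,\ 15/2)$ | $2/5$ | $(-4,\ 12)$ |
| 1 | $1/2$ | $(14,\ 6)$ | $5/9$ | $(10,\ 10)$ |

Here $\|g_2\|^2=200>160=\|g_1\|^2$. Hence (6) can fail if the assumption $\lambda_n\ge\nu$ is dropped.

## 5. Conclusions

When $\lambda_n\ge(1-\theta)/(2\theta)$, an iteration of HGM reduces the gradient norm at least as much as a gradient step with step-size $1/\lambda_1$ from the same point. This follows from the optimality condition of the line search and one difference of squares. It recovers the convergence theorem of [5] in full, with the factor (2) replaced by $1-1/\kappa$.
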